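# The Limit of the r-DSOS Hierarchy: Monomial Curves and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The r-DSOS hierarchy of Ahmadi and Majumdar is a sequence of linear programs that bound the minimum of a form on the unit sphere from below. The bounds are known not to reach the minimum in general. We determine their limit for every form. It is the infimum of an explicit function along the monomial curves $t\mapsto(t^{a_1},\dots,t^{a_n})$, and it depends on the parities of the integers $a_i$. We deduce that the hierarchy converges to the minimum only on a set of forms of measure zero, and that the closure of the union of the r-dsos cones fails to be semialgebraic already for ternary quartics. We then show that no algorithm can decide whether the hierarchy converges to the minimum of a given form. This holds even for quartics in a fixed number of variables that are sums of squares and vanish at the all-ones vector.

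**Key words.** Diagonally dominant sums of squares, linear programming, polynomial optimization, Positivstellensatz, Hilbert's tenth problem.

**AMS subject classifications.** 90C23, 90C05, 14P10, 11U05.

## 1. Introduction

Can linear programming certify, up to an arbitrarily small error, that the ternary quartic
$$
f_k(x)=x_1^2(x_2-2x_1)^2+k^2(x_2^2-4x_1^2)^2+(x_3^2-kx_1^2)^2 \tag{1.1}
$$
is nonnegative? The certificates we have in mind are those of Ahmadi and Majumdar [2]. A form is *dsos* if it is a nonnegative combination of squares $(m\pm m')^2$, where $m$ and $m'$ are monomials. It is *r-dsos* if its product with $\|x\|^{2r}$ is dsos. The question is then whether, for each $\eta>0$, the form $f_k+\eta\|x\|^4$ is r-dsos for some $r$.

Since $f_k$ is a sum of three squares of binomials, one might expect a simple answer. We will see that for $k=2^j$ with $j\ge4$, the answer is yes exactly when $j$ is odd.

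To explain this behavior, we study the bounds that these certificates produce. For a form $p$ of degree $2d\geq 2$ in $n$ variables, let $p^*$ be its minimum on the unit sphere, and let
$$
\gamma_r(p):=\sup\{\gamma \mid p-\gamma\|x\|^{2d}\text{ is r-dsos}\}.
$$
Each $\gamma_r(p)$ is the value of a linear program (LP). Multiplication by $\|x\|^2$ preserves the dsos property, so these values increase to a limit $\gamma_\infty(p)\le p^*$. Earlier work asked whether this limit always equals $p^*$ and showed that it does not. In this paper, we ask what the limit is, and whether one can recognize the forms for which it equals $p^*$.

### 1.1. Why compute the limit?

The number $\gamma_\infty(p)$ measures all that can be gained by raising the level of the hierarchy. Knowing it has the following consequences.

**A Positivstellensatz for r-dsos forms.** Our formula for $\gamma_\infty(p)$ (Theorem 3.2) gives an exact description of the closure of the set of forms that are r-dsos for some $r$. It contains both the convergence theorem for even forms and the quadratic counterexample of [2].

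**Typical behavior.** Convergence to $p^*$ forces multiplicative relations among the coordinates of a typical minimizer. As a result, for all $n\ge2$ and $d\ge1$, almost every form has $\gamma_\infty(p)<p^*$ (Corollary 4.4).

**Geometry of the limit cone.** The closure above is semialgebraic if and only if $n\le2$ or $2d=2$ (Corollary 4.6).

**Undecidability.** For rational $p$, the minimum $p^*$ can be computed exactly, and $\gamma_\infty(p)$ can be computed to any accuracy. Nevertheless, it is undecidable whether the two are equal. This is so in every degree $2d\geq4$, for a fixed number of variables (Theorem 5.1 and Corollary 5.2).

**Organization of the paper.** Section 2 reviews earlier work. Section 3 establishes the formula for the limit. Section 4 applies it to quadratic, binary, and generic forms, and to the family (1.1). Section 5 proves undecidability, and Section 6 lists some remaining questions.

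## 2. Review of earlier work on convergence

If dsos is replaced by sum of squares (sos) in the definition of $\gamma_r$, the bounds always converge to $p^*$, by Reznick's theorem on uniform denominators [12]. Ahmadi and Majumdar [2, Section 3.2] use Pólya's theorem to show that the LP bounds also converge when $p$ is *even*, i.e., when all of its exponents are even. They show as well that convergence fails for $(x_1+x_2+x_3)^2$. It fails there even for the stronger r-SDSOS hierarchy, in which the binomials may have arbitrary coefficients; see also [3]. Josz [10] gives a counterexample for constrained problems. Ahmadi and Hall [1] obtain a different, convergent hierarchy by doubling the degree and the number of variables.

The work closest to ours is that of Gouveia, Kovačec, and Saee [8]. They prove that a *quadratic* form is r-sdsos only if it is already sdsos, and they obtain related results for squares with more terms. The idea of grouping monomials by the parities of their exponents appears in [2], [8], and [10]. The test in Section 3.1 extends those arguments by a weight that is specific to dsos polynomials. To show that the test is complete, we use the technique of pure states, due to Handelman and his coauthors and developed for polynomial positivity by Burgdorf, Scheiderer, and Schweighofer [4].

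On the side of complexity, Vargas [13] shows that deciding *finite* convergence of the Lasserre hierarchy is NP-hard. Our result concerns *asymptotic* convergence. Hatami and Norine [9] encode Hilbert's tenth problem in a positivity question about graph homomorphism densities, and we reduce from the same problem. Undecidability also occurs for the hierarchies of noncommutative optimization (see, e.g., [7]), where it is inherited from the optimization problem being relaxed. In our setting the underlying problem is decidable, and the difficulty comes from the relaxation.

## 3. The limit of the r-DSOS hierarchy

We use multi-index notation, with $|\alpha|=\sum_i\alpha_i$ for $\alpha\in\mathbb N^n$, and we denote the all-ones vector by $\mathbf 1$. A form of degree $2m$ is dsos exactly when it is a nonnegative combination of the forms $(x^\alpha\pm x^\beta)^2$ with $|\alpha|=|\beta|=m$, where $\alpha=\beta$ is allowed.

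For $\epsilon\in\{0,1\}^n$, let $p_\epsilon$ be the sum of the terms of $p$ whose exponent vector is congruent to $\epsilon$ modulo 2. Let $E$ be the set of nonzero $\epsilon$ with $|\epsilon|$ even. Any form of even degree decomposes as
$$
p=p_0+\sum_{\epsilon\in E}p_\epsilon,\qquad p_\epsilon=x^\epsilon g_\epsilon, \tag{3.1}
$$
where $p_0$ and the $g_\epsilon$ are even forms.

### 3.1. A test along monomial curves

**Definition 3.1.** For $\ell\in\mathbb Z$ and $t>0$, let
$$
w(\ell,t):=\begin{cases}1&\text{if $\ell$ is even},\\ \tfrac12(t+t^{-1})&\text{if $\ell$ is odd}.\end{cases}
$$
For $a\in\mathbb Z^n$, write $t^a:=(t^{a_1},\dots,t^{a_n})$ and define
$$
\Phi_p(a,t):=p_0(t^a)-\sum_{\epsilon\in E}w(\epsilon\cdot a,t)\,|p_\epsilon(t^a)|.
$$

**Theorem 3.2.** *Every form $p$ of degree $2d$ in $n$ variables satisfies*
$$
\gamma_\infty(p)=\inf_{a\in\mathbb Z^n,\ t>0}\ \frac{\Phi_p(a,t)}{\|t^a\|^{2d}}. \tag{3.2}
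$$

Let $K_{n,2d}$ denote the closure of the set of $n$-variate forms of degree $2d$ that are r-dsos for some $r$.

**Corollary 3.3.** *The following are equivalent: (i) $p\in K_{n,2d}$; (ii) $\Phi_p(a,t)\ge0$ for all $a$ and $t$; (iii) $\gamma_\infty(p)\ge0$.*

*Proof.* Theorem 3.2 gives the equivalence of (ii) and (iii). The set defined by (ii) is therefore a closed set containing all r-dsos forms, so (i) implies (ii). If (iii) holds, then for each $\eta>0$ the form $p+\eta\|x\|^{2d}$ is r-dsos for some $r$, which gives (i). ∎

We will use the symmetries
$$
\Phi_p(-a,t^{-1})=\Phi_p(a,t),\qquad \Phi_p(a+c\mathbf 1,t)=t^{2dc}\,\Phi_p(a,t)\quad(c\in\mathbb Z). \tag{3.3}
$$
The next lemma gives the easy half of Theorem 3.2. It is also the mechanism behind Section 5: the test does not distinguish two monomials whose exponents along the curve differ by one.

**Lemma 3.4.** *Let $f=(x^\alpha-x^\beta)^2$ with $|\alpha|=|\beta|$, and let $\ell=(\alpha-\beta)\cdot a$. Then $\Phi_f(a,t)=0$ if $|\ell|\le1$, and $\Phi_f(a,t)\ge\frac89f(t^a)$ if $|\ell|\ge2$.*

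*Proof.* We have
$$
\Phi_f(a,t)=t^{(\alpha+\beta)\cdot a}\big(t^\ell+t^{-\ell}-2w(\ell,t)\big).
$$
Indeed, if $\alpha\equiv\beta\pmod 2$, then $f$ and $\ell$ are even and both sides equal $f(t^a)$. Otherwise $f_0=x^{2\alpha}+x^{2\beta}$, and the remaining term $-2x^{\alpha+\beta}$ lies in a class $\epsilon$ with $\epsilon\cdot a\equiv\ell \pmod 2$.

The displayed expression vanishes for $|\ell|\le1$ and equals $f(t^a)$ for even $\ell$. For odd $|\ell|\ge3$, the claim follows from $t^\ell+t^{-\ell}-2\ge\ell^2(t+t^{-1}-2)$. ∎

*Proof of "$\le$" in Theorem 3.2.* Fix $a$ and $t$. The form $(x^\alpha+x^\beta)^2$ is either even or has the same value of $\Phi$ as $(x^\alpha-x^\beta)^2$. Hence $\Phi$ is nonnegative on all generators of the dsos cone. The map $f\mapsto\Phi_f(a,t)$ is superadditive and positively homogeneous, so it is nonnegative on the whole cone.

If $g$ is even and positive definite, and $f=g\cdot(p-\gamma\|x\|^{2d})$ is dsos, then
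$$
0\le\Phi_f(a,t)=g(t^a)\big(\Phi_p(a,t)-\gamma\|t^a\|^{2d}\big).
$$
Taking $g=\|x\|^{2r}$ gives the inequality. ∎

Together with the reverse inequality, this argument shows that no even positive definite multiplier can produce a bound larger than $\gamma_\infty(p)$.

### 3.2. Completeness of the test

Let $A$ be the algebra of functions on the unit sphere that are restrictions of forms of even degree. Let $M\subseteq A$ consist of the restrictions of dsos forms. Since degrees can be equalized using powers of $\|x\|^2$, the set $M$ is a convex cone. It contains $1$ and satisfies $x_i^2M\subseteq M$.

The next lemma follows the pure state argument of [4, Sections 2 and 4]. Here, the argument yields multiplicativity with respect to even forms only.

**Lemma 3.5.** *For every form $p$ of degree $2d$, there exist a linear functional $L:A\to\mathbb R$ and a unit vector $u\ge0$ such that $L(1)=1$, $L\ge0$ on $M$, $L(p)=\gamma_\infty(p)$, and*
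$$
L(gf)=g(u)L(f)\quad\text{for all even forms $g$ and all } f\in A. \tag{3.4}
$$

*Proof.* Any monomial of degree $2m$ can be written as $x^{\alpha+\beta}$ with $|\alpha|=|\beta|=m$. On the sphere,
$$
1\pm x^{\alpha+\beta}=\tfrac12(x^\alpha\pm x^\beta)^2+\tfrac12(\|x\|^{2m}-x^{2\alpha})+\tfrac12(\|x\|^{2m}-x^{2\beta})\in M. \tag{3.5}
$$
Hence $\sigma(f):=\sup\{\gamma\mid f-\gamma\in M\}$ is finite for every $f\in A$. It is superadditive and positively homogeneous, and $\sigma(\pm1)=\pm1$. Two forms of equal degree that agree on the sphere are equal, so $\sigma(p)=\gamma_\infty(p)$.

Let $\Omega$ be the set of linear functionals that are nonnegative on $M$ and take the value $1$ at $1$. By (3.5) and Tychonoff's theorem, this convex set is compact under pointwise convergence. Every $L\in\Omega$ satisfies $L(p)\ge\sigma(p)$. By the Hahn–Banach theorem, some linear $L\ge\sigma$ has $L(p)=\sigma(p)$, and any such $L$ lies in $\Omega$. The functionals attaining this value thus form a nonempty compact face of $\Omega$. By the Krein–Milman theorem, we may take $L$ to be an extreme point of $\Omega$.

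Put $L_i(f):=L(x_i^2f)$ and $u_i:=L_i(1)^{1/2}$. Each $L_i$ is nonnegative on $M$, and $L=\sum_iL_i$. In particular, $\|u\|=1$. If $u_i=0$, then $L_i=0$ by (3.5). Therefore $L$ is a convex combination of the functionals $L_i/u_i^2\in\Omega$ with $u_i>0$. Extremality gives $L_i=u_i^2L$ for all $i$, which implies (3.4). ∎

By (3.1) and (3.4),
$$
\gamma_\infty(p)=L(p)\ \ge\ p_0(u)-\sum_{\epsilon\in E}|L(x^\epsilon)|\,|g_\epsilon(u)|. \tag{3.6}
$$
It remains to bound the numbers $L(x^\epsilon)$. Let $I$ be the support of $u$, and set
$$
\Lambda:=\{\delta\in\mathbb Z^n\mid \delta\cdot\mathbf 1=0,\ \delta_i=0\text{ for }i\notin I\},\qquad
\Gamma:=\{\delta\cdot\log u\mid\delta\in\Lambda\},
$$
where $\delta\cdot\log u$ stands for $\sum_{i\in I}\delta_i\log u_i$. The set $\Gamma$ is a subgroup of $\mathbb R$. It is trivial exactly when all nonzero coordinates of $u$ are equal.

**Lemma 3.6.** *Let $\epsilon\in E$, and let $\nu$ be the number of indices $i\notin I$ with $\epsilon_i=1$.*

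*(a) If $\nu=0$, then the set of $\delta\in\Lambda$ with $\delta\equiv\epsilon\pmod 2$ is a coset of $2\Lambda$. Each such $\delta$ satisfies $|L(x^\epsilon)|\le u^\epsilon\cosh(\delta\cdot\log u)$.*

*(b) If $\nu\ge2$, or if $\nu=1$ and $\Gamma\ne\{0\}$, then $L(x^\epsilon)=0$.*

*(c) If $\nu=1$ and all nonzero coordinates of $u$ equal $c$, then $|L(x^\epsilon)|\le\frac12c^{|\epsilon|}$.*

*Proof.* Applying $L$ to $(x^\alpha\pm x^\beta)^2$ gives
$$
2|L(x^{\alpha+\beta})|\le u^{2\alpha}+u^{2\beta}\qquad\text{whenever }|\alpha|=|\beta|. \tag{3.7}
$$
Write $\delta^+$ and $\delta^-$ for the positive and negative parts of $\delta\in\Lambda$. They satisfy $|\delta^+|=|\delta^-|$.

For (a), negating half of the ones in $\epsilon$ gives one such $\delta$, and any two differ by an element of $2\Lambda$. Given such a $\delta$, write $\delta^++\delta^-=\epsilon+2\mu$, with $\mu\in\mathbb N^n$ supported in $I$. By (3.4) and (3.7),
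$$
2u^{2\mu}|L(x^\epsilon)|\le u^{2\delta^+}+u^{2\delta^-}=2u^{\epsilon+2\mu}\cosh(\delta\cdot\log u).
$$

If $\nu\ge1$, split $\epsilon=\alpha+\beta$ with $|\alpha|=|\beta|$ and $u^\alpha=0$. For any $\delta\in\Lambda$, apply (3.7) to $\alpha+2\delta^-$ and $\beta+2\delta^+$. Using (3.4), we obtain
$$
2|L(x^\epsilon)|\le u^{2\beta}e^{2\delta\cdot\log u}.
$$
If $\nu\ge2$, we can choose the splitting so that $u^\beta=0$ as well. If $\Gamma\neq\{0\}$, we can let $\delta\cdot\log u\to-\infty$. This proves (b). Taking $\delta=0$ proves (c). ∎

*Proof of "$\ge$" in Theorem 3.2.* Given $(a,t)$, put $v:=t^a/\|t^a\|$ and $W_\epsilon:=w(\epsilon\cdot a,t)\,v^\epsilon$. Then
$$
\frac{\Phi_p(a,t)}{\|t^a\|^{2d}}=p_0(v)-\sum_{\epsilon\in E}W_\epsilon\,|g_\epsilon(v)|. \tag{3.8}
$$
Comparing with (3.6), it suffices to find a sequence of pairs $(a,t)$ along which
$$
v\to u\qquad\text{and}\qquad\liminf W_\epsilon\ge|L(x^\epsilon)|\quad\text{for all }\epsilon\in E. \tag{3.9}
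$$
The second condition is automatic when $L(x^\epsilon)=0$, so we may ignore the vectors $\epsilon$ covered by Lemma 3.6(b). The group $\Gamma$ is dense, infinite cyclic, or trivial.

*Case 1: $\Gamma$ is dense.* Every coset of $2\Gamma$ is dense, so Lemma 3.6(a) gives $|L(x^\epsilon)|\le u^\epsilon$. Since $W_\epsilon\ge v^\epsilon$, any sequence with $v\to u$ satisfies (3.9). Such a sequence exists because the points $t^a$ are dense in the nonnegative orthant.

*Case 2: $\Gamma=h\mathbb Z$ with $h>0$.* Fix $i_0\in I$ and take $t=e^h$. For $i\in I$, let $a_i$ be the integer $h^{-1}\log(u_i/u_{i_0})$. For $i\notin I$, let $a_i\to-\infty$. Then $v\to u$.

For $\delta\in\Lambda$ we have $\delta\cdot\log u=h\,\delta\cdot a$, so the map $\delta\mapsto\delta\cdot a$ sends $\Lambda$ onto $\mathbb Z$. If $\nu=0$, the coset in Lemma 3.6(a) therefore contains a vector $\delta$ with $\delta\cdot a\in\{0,1\}$. This value has the parity of $\epsilon\cdot a$. Hence
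$$
|L(x^\epsilon)|\le u^\epsilon\, w(\epsilon\cdot a,t)=\lim W_\epsilon .
$$

*Case 3: $\Gamma=\{0\}$.* Let $c$ be the common value of the nonzero coordinates of $u$. Take $a_i=0$ for $i\in I$ and $a_i=1$ otherwise, and let $t\to0$. Then $v\to u$ and $\|t^a\|^{-1}\to c$. If $\nu=0$, then $W_\epsilon\to u^\epsilon$. If $\nu=1$, then
$$
W_\epsilon=\tfrac12(t+t^{-1})\,t\,\|t^a\|^{-|\epsilon|}\to\tfrac12c^{|\epsilon|}.
$$
These limits are the bounds in Lemma 3.6(a) and (c). ∎

**Remark 3.7.** For rational $p$, the LP values $\gamma_r(p)$ approach $\gamma_\infty(p)$ from below. Enumerating the pairs $(a,t)$ with $t$ rational in (3.2) approaches it from above. Hence $\gamma_\infty(p)$ can be computed to any prescribed accuracy.

## 4. Examples and applications

### 4.1. Quadratic and binary forms

If $p$ is even, then $\Phi_p(a,t)=p(t^a)$, and Theorem 3.2 recovers the equality $\gamma_\infty(p)=p^*$ from [2]. The formula simplifies in two other cases.

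**Example 4.1 (quadratic forms).** Let $p=x^TQx$ with $Q$ symmetric. Take $a_i=0$ and $a_j=1$ for $j\ne i$, and let $t\to0$ in (3.2). This gives $\gamma_\infty(p)\le Q_{ii}-\sum_{j\ne i}|Q_{ij}|$. Quadratic forms with diagonally dominant matrices are dsos [2, Section 3.1], so
$$
\gamma_\infty(p)=\gamma_0(p)=\min_i\Big(Q_{ii}-\sum_{j\ne i}|Q_{ij}|\Big).
$$
Every level thus returns the Gershgorin bound. This is the dsos counterpart of the result of [8] mentioned in Section 2.

**Example 4.2 (binary forms).** Let $p=p_0+x_1x_2\,g$ and $\ell=a_2-a_1$. Since $w(\ell,t)\le\frac12(t^\ell+t^{-\ell})$, the only weight in (3.8) is at most $\frac12(v_1^2+v_2^2)=\frac12$. Equality holds for $a=(0,1)$. Hence
$$
\gamma_\infty(p)=\min_{\|x\|=1}\big(p_0(x)-\tfrac12|g(x)|\big).
$$
For instance, the levels $r=0$ and $r=1$ are plotted in [2] for the family
$$
x_1^4+x_2^4+\lambda x_1^3x_2+(1-\tfrac\lambda2-\tfrac\mu2)x_1^2x_2^2+2\mu x_1x_2^3 .
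$$
Requiring both forms $p_0\pm\frac12\|x\|^2g$ to be nonnegative shows that these regions tend to the set
$$
|\lambda|\le2,\qquad|\mu|\le1,\qquad\lambda+\tfrac32\mu-1\le\sqrt{2(2-\lambda)(1-\mu)}.
$$

### 4.2. Generic forms

If $p-p^*\|x\|^{2d}$ is r-dsos, every binomial in its decomposition vanishes at each minimizer of $p$. This imposes multiplicative relations on the minimizer. The next theorem shows that such relations are necessary even for convergence in the limit.

**Theorem 4.3.** *Suppose that $\gamma_\infty(p)=p^*$, and let $u$ be a minimizer of $p$ on the sphere with no zero coordinate. For each $\epsilon\in E$ with $p_\epsilon(u)\ne0$, there exists $\delta\in\mathbb Z^n$ such that*
$$
\delta\equiv\epsilon\pmod 2,\qquad\delta\cdot\mathbf 1=0,\qquad\prod_i|u_i|^{\delta_i}=1.
$$

*Proof.* After changing signs of variables and subtracting $p^*\|x\|^{2d}$, we may assume that $u>0$, $p\ge0$, and $p(u)=0$. Let $\theta=\log u$, and let $R$ be the lattice of integer vectors orthogonal to $\theta$ and $\mathbf 1$.

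Suppose the conclusion fails for some $\epsilon$. Then $\epsilon$ lies outside the image of $R$ in $\mathbb F_2^n$. Hence there is $b\in\{0,1\}^n$ such that $\epsilon\cdot b$ is odd and $\delta\cdot b$ is even for all $\delta\in R$.

Kronecker's theorem [5, Chapter III] states that, for a subspace $V\subseteq\mathbb R^n$, the closure of $V+\mathbb Z^n$ consists of the points $z$ with $\delta\cdot z\in\mathbb Z$ for all integer vectors $\delta\perp V$. We apply it to $V=\operatorname{span}(\theta,\mathbf 1)$ and $z=b/2$. This gives $a^{(j)}\in b+2\mathbb Z^n$ and real numbers $\lambda_j,\mu_j$ with
$$
a^{(j)}-\lambda_j\theta-\mu_j\mathbf 1\to0.
$$
By Dirichlet's approximation theorem, there are arbitrarily large $\lambda$ with $\lambda\theta$ arbitrarily close to $2\mathbb Z^n$. Adding these, we may assume $\lambda_j\to+\infty$.

Put $h_j=1/\lambda_j$ and $t_j=e^{h_j}$. Then $t_j^{a^{(j)}}=c_jv_j$, where $c_j=e^{h_j\mu_j}$ and $v_j=u+o(h_j)$. Since $p$ and its gradient vanish at $u$, we have $p(v_j)=o(h_j^2)$. As $\epsilon\cdot a^{(j)}$ is odd,
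$$
c_j^{-2d}\,\Phi_p(a^{(j)},t_j)\le p(v_j)-(\cosh h_j-1)|p_\epsilon(v_j)|=-\tfrac12|p_\epsilon(u)|h_j^2+o(h_j^2).
$$
This is negative for large $j$. Theorem 3.2 then gives $\gamma_\infty(p)<0=p^*$, a contradiction. ∎

**Corollary 4.4.** *Let $n\ge2$ and $d\ge1$. The set of $n$-variate forms of degree $2d$ with $\gamma_\infty(p)=p^*$ has Lebesgue measure zero.*

*Proof.* The function $p\mapsto p^*$ is concave and hence differentiable almost everywhere. Evaluation at any minimizer $u$ is a supergradient, and this functional determines $\pm u$. So almost every $p$ has a unique pair of minimizers $\pm u$.

For a fixed unit vector $u$, the forms that have $u$ as a critical point on the sphere form a subspace of codimension $n-1$. Let $Z$ be the zero set on the sphere of a nonzero form. Since $\dim Z\le n-2$, the forms with a critical point in $Z$ make up a semialgebraic set of positive codimension. We apply this to $x_1\cdots x_n$ and to the countably many forms $x^{2\alpha}-x^{2\beta}$ with $\alpha\ne\beta$ and $|\alpha|=|\beta|$. It follows that, for almost every $p$, the minimizer $u$ has no zero coordinate and satisfies none of the relations in Theorem 4.3.

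If such a form had $\gamma_\infty(p)=p^*$, then $p_\epsilon(u)=0$ for all $\epsilon\in E$. All $2^n\geq4$ sign changes of $u$ would then be minimizers, contradicting uniqueness. ∎

### 4.3. Ternary quartics

We return to the forms (1.1). Each is sdsos and vanishes at $(1,2,\sqrt k)$, so the second order cone bound of [2] is exact without any multiplier.

**Theorem 4.5.** *Let $k=2^j$ for an integer $j\ge4$. Then $\gamma_\infty(f_k)=0$ if $j$ is odd, and $\gamma_\infty(f_k)<0$ if $j$ is even.*

*Proof.* By (3.3), it suffices to consider $a_1=0$ and $t=e^h$ with $h\ge0$. Write $t^a=(1,y,z)$. The only term of $f_k$ that is not even is $-4x_1^3x_2$, so
$$
\Phi_{f_k}(a,t)=f_k(1,y,z)-4y\,\big(w(a_2,t)-1\big).
$$
If $j$ is even, this equals $-2$ at $a=(0,1,j/2)$ and $t=2$.

Now let $j$ be odd, and suppose that $\Phi_{f_k}(a,t)<0$. Then $a_2$ is odd, $h>0$, and
$$
k^2(y^2-4)^2+(z^2-k)^2<4y(\cosh h-1). \tag{4.1}
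$$
Since $h\le|\log y|$, the right-hand side is at most $2(y-1)^2\le2(y+2)^2$. Hence $|y-2|<\sqrt2/k<0.1$, and so $h<1$. The right-hand side of (4.1) is then less than $9h^2$, which gives
$$
\Big|\frac{y^2}4-1\Big|<\frac{3h}{4k},\qquad\Big|\frac{z^2}k-1\Big|<\frac{3h}k.
$$
Using $|\log\xi|\le2|\xi-1|$ for $|\xi-1|\le\frac12$, we obtain
$$
h\,|2a_3-ja_2|=\Big|\log\frac{z^2}k-\frac j2\log\frac{y^2}4\Big|\le\frac{6+3j/4}{2^j}\,h<h.
$$
This is impossible, because $2a_3-ja_2$ is an odd integer. ∎

**Corollary 4.6.** *The cone $K_{n,2d}$ is semialgebraic if and only if $n\le2$ or $d=1$.*

*Proof.* The case $n=1$ is trivial, and Examples 4.1 and 4.2 cover $d=1$ and $n=2$. Let $n\ge3$ and $d\ge2$. Neither adding unused variables nor multiplying by $x_1^{2d-4}$ changes the sign of $\Phi$. By Corollary 3.3 and Theorem 4.5, the set
$$
\{k\in\mathbb R\mid x_1^{2d-4}f_k\in K_{n,2d}\}
$$
has infinitely many connected components. Hence $K_{n,2d}$ is not semialgebraic. ∎

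## 5. Undecidability of convergence

Theorem 4.5 shows that the limit of the hierarchy can detect the parity of an integer. We now show that it can detect membership in any recursively enumerable set.

**Theorem 5.1.** *Let $S\subseteq\mathbb N$ be recursively enumerable. There exist an integer $n$ and $n$-variate quartic forms $F,G,H$ with integer coefficients such that, for every $k\in\mathbb N$, the form $p_k=F+kG+k^2H$ has the following properties:*

*(i) $p_k$ is a sum of squares and $p_k(\mathbf 1)=0$, so that $p_k^*=0$;*

*(ii) $\gamma_\infty(p_k)<0$ if and only if $k\in S$.*

The unknowns of a Diophantine system will be the exponents of a monomial curve. The form $p_k$ consists of penalty terms and one small negative term. The negative term prevails only if $t$ is close to $1$ and the exponents solve the system.

### 5.1. Construction of the quartic forms

By the Davis–Putnam–Robinson–Matiyasevich theorem [11], there is an integer polynomial $P(k,b)$ such that $k\in S$ if and only if $P(k,\cdot)$ has an integer zero. Introduce an unknown for each intermediate result in the evaluation of $P$. This gives a system $\Sigma_k$ in integer unknowns $b_1,\dots,b_m$ that is solvable exactly when $k\in S$. It consists of $b_1=1$, $b_2=k$, and a list of equations, independent of $k$, of the types
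$$
b_i+b_j=b_l,\qquad b_ib_j=b_l.
$$

The variables of $p_k$ are
$$
z_{-1},z_0,\dots,z_5,\qquad x_2,\dots,x_m,\qquad y_{ij}\ \ (1\le i\le j\le m),\qquad v_1,\dots,v_m.
$$
We also write $x_1:=z_1$ and $y_{ji}:=y_{ij}$. The curve that will represent a solution $b$ is
$$
z_j=t^j,\qquad x_i=t^{b_i},\qquad y_{ij}=t^{b_i+b_j},\qquad v_i=t^{3b_i}. \tag{5.1}
$$
Define the even quadratic forms
$$
\begin{aligned}
\Delta_j&:=z_{j+1}^2-z_j^2\quad(-1\le j\le4), & D_j&:=\Delta_{j+1}-\Delta_j\quad(-1\le j\le3),\\
T_i&:=v_i^2-3y_{ii}^2+3x_i^2-z_0^2, & Q_{ij}&:=y_{ij}^2-x_i^2-x_j^2+z_0^2.
\end{aligned}
$$
For $t\neq1$, put $q=t^2$, $s=q-1$, and $\beta_i=(q^{b_i}-1)/s$. On the curve (5.1),
$$
D_j=q^js^2,\qquad T_i=s^3\beta_i^3,\qquad Q_{ij}=s^2\beta_i\beta_j. \tag{5.2}
$$

Let $\mathcal P$ be the following list of quartic forms.

- **(P1)** $B_j:=(z_j^2+z_{j+1}^2)(z_{j+1}-z_j)^2$ for $-1\le j\le4$.
- **(P2)** $(\xi\xi'-\zeta z_1)^2$ and $(\xi\xi'-\zeta z_{-1})^2$, for each triple $(\xi,\xi',\zeta)$ of the form $(x_i,x_j,y_{ij})$ or $(x_i,y_{ii},v_i)$.
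- **(P3)** $(D_j-D_0)^2$ for $-1\le j\le3$, and $T_i^2$ for $1\le i\le m$.
- **(P4)** $(Q_{12}-kQ_{11})^2$; the form $(Q_{1i}+Q_{1j}-Q_{1l})^2$ for each equation $b_i+b_j=b_l$; and the form $(Q_{ij}-Q_{1l})^2$ for each equation $b_ib_j=b_l$.

With $\eta:=1/100$, we set
$$
p_k:=\eta^{-2}\sum_{f\in\mathcal P}f\ -\ D_0^2.
$$
This form has integer coefficients and depends quadratically on $k$. It vanishes at $\mathbf 1$. It is a sum of squares because
$$
4(B_0+B_1)-D_0^2=2(z_1-z_0)^4+2(z_2-z_1)^4+(\Delta_0+\Delta_1)^2.
$$
This proves part (i) of Theorem 5.1.

In every $f\in\mathcal P$, the monomials that are not even have nonpositive coefficients. No cancellation therefore occurs inside the absolute values of Definition 3.1, and
$$
\Phi_{p_k}(a,t)=\eta^{-2}\sum_{f\in\mathcal P}\Phi_f(a,t)-D_0(t^a)^2. \tag{5.3}
$$
Each $\Phi_f$ is nonnegative. For (P1) and (P2), this follows from Lemma 3.4, applied in the case of $B_j$ to its two binomial squares. The forms in (P3) and (P4) are even, so for them $\Phi_f(a,t)=f(t^a)$.

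### 5.2. Correctness of the reduction

*Proof of Theorem 5.1(ii).* By Theorem 3.2, we must show that $\Phi_{p_k}$ takes a negative value if and only if $\Sigma_k$ is solvable.

Suppose first that $b$ solves $\Sigma_k$, and consider the curve (5.1) as $t\to1$. In each binomial of (P1) and (P2), the exponents of the two monomials along the curve differ by exactly one. By Lemma 3.4, these forms contribute nothing to (5.3). Since $\beta_i=b_i+O(s)$, the identities (5.2) show that the forms in (P3) and (P4) are $O(s^6)$. Thus $\Phi_{p_k}=-s^4+O(s^6)$, which is negative for small $s\ne0$.

Conversely, suppose that $\Phi_{p_k}(a,t)<0$. From now on, all variables and forms stand for their values at $t^a$. By (5.3), the number $Y:=|D_0|$ is positive, and
$$
\Phi_f(a,t)<\eta^2Y^2\qquad\text{for all }f\in\mathcal P. \tag{5.4}
$$
We show in four steps that the exponents yield a solution of $\Sigma_k$.

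*Step 1: the $z_j$ form a geometric progression with ratio close to 1.* By (P3), we have $|D_j-D_0|<\eta Y$ for all $j$. So the sequence $\Delta_{-1},\dots,\Delta_4$ is strictly monotone, and consecutive terms differ by an amount between $(1-\eta)Y$ and $(1+\eta)Y$.

Call $j$ *good* if $|\Delta_j|\ge Y/3$. At most one of the six indices is not good. If $j$ is good, then the exponents of $z_j$ and $z_{j+1}$ differ by exactly one. Indeed, they differ because $\Delta_j\neq0$. If they differed by two or more, Lemma 3.4 would give
$$
\Phi_{B_j}\ge\tfrac89B_j\ge\tfrac49\Delta_j^2\ge\tfrac4{81}Y^2,
$$
contrary to (5.4).

By monotonicity, the good indices at which $\Delta_j$ has a given sign are consecutive. Hence there are three good indices $j,j+1,j+2$ with the same sign. They share a common ratio $q:=z_{j+1}^2/z_j^2\in\{t^2,t^{-2}\}$. With $s:=q-1$, we get $D_j=s\Delta_j$ and $D_{j+1}=qD_j$. Therefore
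$$
0<|s|=\frac{|D_{j+1}-D_j|}{|D_j|}<\frac{2\eta}{1-\eta}<3\eta,\qquad|\Delta_j|=\frac{|D_j|}{|s|}>33Y.
$$
All six numbers $\Delta_i$ lie within $6Y$ of $\Delta_j$. So all indices are good and have the same sign, and $z_i^2=q^iz_0^2$ for every $i$.

The symmetries (3.3) preserve (5.4). We may thus assume that $q=t^2$ and $z_i=t^i$. Then $Y=s^2$, and (5.4) becomes
$$
\Phi_f(a,t)<\eta^2s^4\qquad\text{for all }f\in\mathcal P. \tag{5.5}
$$

*Step 2: if a triple in (P2) has $\max(\xi\xi',\zeta)\ge1/30$, then $\xi\xi'=\zeta$.* Write $\xi\xi'=t^\kappa\zeta$ with $\kappa\in\mathbb Z$, and suppose that $\kappa\ne0$. Let $\tau=-\operatorname{sign}\kappa$, so that $|\kappa-\tau|\ge2$.

The number $\zeta$ lies between $\xi\xi'$ and $\zeta z_\tau$, so the larger of these two is at least $1/30$. The ratio of the smaller to the larger is at most $\min(q,q^{-1})\le1-|s|/2$. Hence $|\xi\xi'-\zeta z_\tau|\ge|s|/60$. By Lemma 3.4, the form $f=(\xi\xi'-\zeta z_\tau)^2$ has $\Phi_f\ge s^2/4050$. This contradicts (5.5).

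*Step 3: the curve has the form (5.1).* Fix $i$. By (P3), we have $|T_i|<\eta s^2$. Thus $v_i^2+3x_i^2>0.99$, and so $\max(x_i,v_i)\ge1/3$.

If $x_i<1/3$, then $v_i\ge1/3$. Step 2 then gives $x_iy_{ii}=v_i$, so $y_{ii}\ge1$. In every case, therefore, $\max(x_i^2,y_{ii})\ge1/9$, and Step 2 gives $y_{ii}=x_i^2$. Now $\max(x_iy_{ii},v_i)=\max(x_i^3,v_i)\ge1/27$, so Step 2 also gives $v_i=x_i^3$. It follows that
$$
|x_i^2-1|^3=|T_i|<\eta s^2. \tag{5.6}
$$
In particular, every $x_i$ is at least $1/2$. One more application of Step 2 gives $y_{ij}=x_ix_j$ for all $i,j$. Letting $b_i$ be the exponent of $x_i$, we have (5.1) with $b_1=1$, and hence also (5.2).

*Step 4: the integers $b_i$ solve $\Sigma_k$.* Let $\rho:=\max_i|\beta_i|$. Then $\rho\ge\beta_1=1$, and (5.6) gives $|s|\rho^3<\eta$.

If $b_i\ge0$, then $\beta_i$ is the sum of $q^e$ over $0\le e<b_i$. If $b_i<0$, then $-\beta_i$ is the sum of $q^e$ over $b_i\le e<0$. Each of these powers lies between $1$ and $q^{b_i}$. Therefore
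$$
|\beta_i-b_i|\le|b_i|\,|q^{b_i}-1|=|b_i|\,|s\beta_i|\le\eta\,|b_i|/\rho^2.
$$
This gives $|b_i|\le2\rho$, and then
$$
|\beta_i-b_i|\le2\eta/\rho,\qquad|\beta_i\beta_j-b_ib_j|\le|\beta_i||\beta_j-b_j|+|b_j||\beta_i-b_i|\le6\eta.
$$

By (P4), (5.2), and (5.5), the quantities
$$
\beta_2-k,\qquad\beta_i+\beta_j-\beta_l,\qquad\beta_i\beta_j-\beta_l
$$
associated with the equations of $\Sigma_k$ have absolute value less than $\eta$. Replacing $\beta$ by $b$ changes each of them by at most $8\eta$. The results are integers of absolute value less than $9\eta<1$, so they vanish. ∎

**Corollary 5.2.** *There is an integer $n_0$ with the following property. For each fixed $n\ge n_0$ and $d\ge2$, the set of $n$-variate forms $p$ of degree $2d$ with integer coefficients and $\gamma_\infty(p)<p^*$ is a complete recursively enumerable set. Convergence of the r-DSOS hierarchy to the minimum is therefore undecidable, and so is membership in $K_{n,2d}$.*

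*Proof.* To enumerate the set, search for $a\in\mathbb Z^n$ and rational $t>0$ with $\Phi_p(a,t)<p^*\|t^a\|^{2d}$. Each comparison is decidable by quantifier elimination over the reals.

For hardness, apply Theorem 5.1 to the halting set. Adding unused variables and multiplying by $z_0^{2d-4}$ preserves both the sign of $\Phi$ and the minimum value $0$. The statement about $K_{n,2d}$ follows from Corollary 3.3. ∎

By Example 4.1, degree four cannot be lowered. By Remark 3.7, no positive computable function of the input bounds the gap $p^*-\gamma_\infty(p)$ from below whenever that gap is nonzero, since such a bound would make convergence decidable. Finally, the Riemann hypothesis is equivalent to the unsolvability of a specific Diophantine equation [6]. Our construction turns that equation into a quartic form on which the r-DSOS bounds converge to the minimum if and only if the Riemann hypothesis is true.

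## 6. Conclusions

We have computed the limit of the r-DSOS hierarchy for every form. Its dependence on arithmetic comes from the feature that makes each level an LP: the two monomials in a square must have coefficients of equal magnitude. The multiplier supplies many pairs of monomials in each parity class. At most points in three or more variables, some of these pairs are nearly balanced. Along a monomial curve, a parity constraint can keep every pair a factor of at least $\max(t,t^{-1})$ apart, and the weight in Definition 3.1 is the resulting loss.

Several questions remain. Our proof of Theorem 3.2 gives no rate at which $\gamma_r(p)$ approaches its limit. It also does not determine which boundary points of $K_{n,2d}$ are r-dsos for a finite $r$. We have made no attempt to minimize $n_0$ in Corollary 5.2, and we do not know whether convergence is decidable for ternary quartics.
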